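# REGULAR POINTS OF LIPSCHITZ FUNCTIONS AND HÖLDER RETRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ioffe's regularity theorem turns a lower bound $c$ for generalized gradients of $|f|$ into the estimate $|f(x)|/c$ for the distance to the zeros of a Lipschitz function $f$ in a set $S$. Suppose the space is finite dimensional and $S$ has a continuous retraction with displacement $O(d_S)$, as closed convex sets do. We show that the normal cone form of Ioffe's hypothesis then gives a local Hölder retraction onto the zero set which moves $x$ by at most $|f(x)|/c'$, for any $c'<c$. The hypothesis can be relaxed to a bound for the weak slope, which is also necessary if all small sublevel sets are considered. In Hilbert space, without constraints, we obtain an explicit exponent when $c>L/\sqrt2$, where $L$ is the Lipschitz constant. Examples show that neither a Lipschitz retraction nor $c'=c$ can be required.

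## 1. Introduction

Let $f$ be a Lipschitz function on a Banach space $X$, with constant $L$, which vanishes at a point $z$ of a closed set $S$. Put $Q=\{x\in S\mid f(x)=0\}$. Ioffe [14, Theorem 1 and Corollary 1.1] proved that $d_Q(x)\le |f(x)|/c$ for $x\in S$ near $z$, provided that

$$\|x^*+u^*\|\ge c\qquad\text{for all }x^*\in\partial|f|(x),\ u^*\in N_S(x)\tag{1.1}$$

at every $x\in S\setminus Q$ near $z$. Here $\partial$ is Clarke's generalized gradient and $N_S(x)=\bigcup_{\lambda>0}\lambda\,\partial d_S(x)$. Theorem 1 of [14] has $(L+1)\partial d_S(x)$ in place of $N_S(x)$. The two forms agree if $S=X$, and also if $S$ is convex and $c\le1$.

The estimate provides a solution close to each $x$. It does not say how that solution varies with $x$.

DEFINITION. A mapping $R$ from a neighbourhood of $z$ in $S$ into $Q$ *realizes the constant $\kappa$* if
$$\|R(x)-x\|\le\kappa|f(x)|$$
throughout its domain. Such a mapping fixes the points of $Q$, so it is a local retraction.

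Much of the later work on Ioffe's theorem weakens its hypothesis. Generalized gradients are replaced by smaller subdifferentials or by slopes, and this leads to necessary and sufficient conditions for the distance estimate [3], [9], [13].

Continuous retractions are known too. They come from the deformation theorems of Corvellec, Degiovanni and Marzocchi [8]. They were obtained under conditions like (1.1) by Ćwiszewski and Kryszewski [10], and for distance functions in [16, Theorem 12]. Continuous solutions of Lipschitz equations under a rank condition are constructed in [1]. These are the closest results we know, and they assert continuity only. The obstacle to a modulus of continuity is that (1.1) imposes nothing on $Q$, and the neighbourhoods in which a descent direction persists may shrink arbitrarily fast as $Q$ is approached.

Our main theorem (§2) gives a Hölder modulus all the same. We assume that $\dim X<\infty$ and that $S$ has a continuous retraction with displacement at most $k\,d_S$. Then every constant larger than $1/c$ is realized by a Hölder mapping, whose exponent depends only on $X$, $k$ and $L/c$. Thus, in this setting, the estimate of [14] is recovered on a smaller ball as the limit of a stronger statement. The theorem allows parameters and needs only a bound for the weak slope. In §3 we show that this bound is also necessary when all small levels of $|f|$ are considered.

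In §4 we treat Hilbert spaces, with $S=X$ and $c>L/\sqrt2$. Every exponent below $(2c^2/L^2-1)^2$ is obtained there, with a larger constant. The examples in §5 show that this has the right order as $c/L\to1$. They also show that (1.1) alone gives no such theorem in infinite dimensions or for arbitrary closed $S$.

The main proof produces a Lipschitz mapping that halves the residual, and then iterates it. To construct this mapping we rescale the problem at each point by the size of the residual. Up to a small error only finitely many rescaled problems occur, so a continuous construction on one finite complex serves at all points and scales. Extension over skeleta goes back to Michael [19], and Whitney covers and their nerves are used as in Lipschitz extension theory [17]. The descent argument in Proposition 2 is of the type found in [8].

We use the calculus of generalized gradients [7] freely. The open ball with centre $x$ and radius $\rho$ is $B(x,\rho)$. Lipschitz functions are taken to be defined on the whole space, since they can be extended with the same constant.

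## 2. The main theorem

We need two known notions. Let $\varphi$ be continuous on $S$. Its *weak slope* $\operatorname{ws}_S\varphi(x_0)$ at $x_0\in S$, as defined by Degiovanni and Marzocchi [11], is the supremum of all $\gamma\ge0$ for which there are $\rho>0$ and a continuous $G:(S\cap B(x_0,\rho))\times[0,\rho]\to S$ with

$$\|G(x,t)-x\|\le t,\qquad \varphi(G(x,t))\le\varphi(x)-\gamma t.\tag{2.1}$$

A closed set $S$ is a *$k$-retract in an open set $U$* if there is a continuous $r:U\to S$ with
$$\|r(x)-x\|\le k\,d_S(x),\qquad x\in U.$$
This is a local form of the $\mathcal L$-retracts of [4]. In finite dimensions, the Euclidean projection shows that closed convex sets have this property for some $k$, and so do sets of positive reach near their points.

The following standard fact links the weak slope to (1.1).

**PROPOSITION 1.** *Let $\dim X<\infty$, let $\varphi$ be Lipschitz, and let $S$ be a $k$-retract in a neighbourhood of $x_0\in S$. If $\|x^*+u^*\|\ge c>0$ for all $x^*\in\partial\varphi(x_0)$ and $u^*\in N_S(x_0)$, then $\operatorname{ws}_S\varphi(x_0)\ge c$.*

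PROOF. Separation gives a unit vector $h$ with $\langle x^*+u^*,h\rangle\le-c$ for all these $x^*,u^*$. Since $N_S(x_0)$ is a cone containing zero, the Clarke derivatives satisfy $\varphi^0(x_0,h)\le-c$ and $d_S^0(x_0,h)\le0$.

Let $\theta>0$. For $x\in S$ near $x_0$ and small $t\ge0$ we have $\varphi(x+th)\le\varphi(x)-(c-\theta)t$ and $d_S(x+th)\le\theta t$. Hence $y=r(x+th)$ satisfies
$$\|y-x\|\le(1+k\theta)t,\qquad \varphi(y)\le\varphi(x)-(c-\theta-Lk\theta)t,$$
where $L$ is a Lipschitz constant of $\varphi$. Rescale $t$ and let $\theta\to0$. ∎

Now let $X$ and $P$ be finite dimensional normed spaces; $P=\{0\}$ is allowed. Give $W=X\times P$ the sum norm, and write $w=(x,p)$ and $w_0=(z,0)$. Let $S\subset X$ be closed with $z\in S$. Let $f:W\to\mathbb R$ be $L$-Lipschitz with $f(w_0)=0$.

**THEOREM 1.** *Let $c>0$ and $0<\varepsilon<\infty$. Suppose that $S$ is a $k$-retract in $B(z,\varepsilon)$ and that*

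$$\operatorname{ws}_S|f(\cdot,p)|(x)\ge c\quad\text{whenever } x\in S,\ (x,p)\in B(w_0,\varepsilon),\ f(x,p)\ne0.\tag{2.2}$$

*Then there are $\alpha\in(0,1)$ and $K\ge1$, depending only on $X,P,k,L/c$, with the following property. For every $c'\in(0,c)$ there is a mapping $R:B(w_0,\varepsilon/K)\to S$ such that*

$$f(R(w),p)=0,\qquad \|R(w)-x\|\le |f(w)|/c'+K\,d_S(x),\tag{2.3}$$

$$\|R(w)-R(w')\|\le M\varepsilon^{1-\alpha}\|w-w'\|^\alpha.\tag{2.4}$$

*The number $M$ depends only on $X,P,k,L/c$ and $c'/c$.*

Two auxiliary facts precede the proof. Put
$$c''=(c+c')/2,\qquad \varphi=|f|/c'',\qquad g(x,p)=\varphi(x,p)+d_S(x).$$
The functions $\varphi$, $d_S$ and $g$ are Lipschitz with constant $\Lambda=1+2L/c$. The weak slope of $\varphi(\cdot,p)$ exceeds $1$ at the points named in (2.2). Fix the constants
$$A=1+(\Lambda+1)k,\quad \nu=15^{\dim W},\quad a=(50A)^\nu,\quad b=2a,\quad K_0=1+\Lambda(1+Ab),$$
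and let $V=B(w_0,\varepsilon/K_0)$ and $\Omega=\{w\in V\mid g(w)>0\}$.

For $0<\delta<1$, let $\mathcal M_\delta$ consist of all pairs $(e,m)$ of nonnegative $(\Lambda+1)$-Lipschitz functions on $X$ with the following two properties.

(i) $e(0)=1$, $m(0)\le1$, and $\|v\|\le1+m(v)$ for all $v$.

(ii) There is a continuous $D:\{m\le b\}\times[0,1]\to X$ such that, for all $v$ and $\tau$,
$$D(v,0)=v,\quad m(D(v,\tau))\le Am(v),\quad e(D(v,\tau))\le Ae(v),\quad e(D(v,1))\le\delta.$$

This class does not depend on the particular $f$ and $S$. For $w=(x,p)\in\Omega$ and $s=g(w)$, define the rescaled problem by
$$e_w(v)=\frac{g(x+sv,p)}{s},\qquad m_w(v)=\frac{\max\{d_S(x+sv),\ s\|v\|+\varphi(x+sv,p)-\varphi(w)\}}{s}.$$
Thus $e_w$ is the remaining residual, while $m_w$ records departures from $S$ and from the desired distance estimate. Note that

$$m_w(0)=d_S(x)/s,\qquad \|v\|\le\varphi(w)/s+m_w(v).\tag{2.5}$$

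**PROPOSITION 2.** *For all $w\in\Omega$ and $\delta\in(0,1)$, the pair $(e_w,m_w)$ belongs to $\mathcal M_\delta$.*

PROOF. Only (ii) needs proof. We suppress $p$ and regard $e=e_w$ and $m=m_w$ as functions of $y=x+sv$. If $m(y)\le Ab$, then $\|y-x\|\le s(1+Ab)$. Since $s\le\Lambda\|w-w_0\|$, it follows that $(y,p)\in B(w_0,\varepsilon)$. So the hypotheses are available at all points used below. The deformation has two stages.

In the first stage, move $y$ linearly to $r(y)$. The variable $v$ moves by at most $k\,d_S(y)/s\le k\min\{e(y),m(y)\}$, so neither $e$ nor $m$ grows by more than the factor $A$. This stage ends in the compact set $S'=\{y\in S\mid m(y)\le Ab\}$.

For the second stage, call $G:S\to S$ *descending* if
$$\varphi(G(y))+\|G(y)-y\|\le\varphi(y),\qquad y\in S.$$
Descending mappings are closed under composition and increase neither $e$ nor $m$. Let $C=\{y\in S'\mid\varphi(y)\ge\delta s\}$. If $C$ is empty, no second stage is needed.

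Otherwise, by compactness, there are $y_1,\dots,y_l\in C$, with radii $\rho_i$ and mappings $G_i$ satisfying (2.1) for $\gamma=1$, such that the balls $B(y_i,\rho_i/4)$ cover $C$. Take continuous $\chi_i:X\to[0,1]$ equal to $1$ on $B(y_i,\rho_i/2)$ and to $0$ outside $B(y_i,3\rho_i/4)$. For $0\le t\le t_0=\min_i\rho_i/(4l)$, put $G_i^t(y)=G_i(y,t\chi_i(y))$ on $S\cap B(y_i,\rho_i)$ and $G_i^t(y)=y$ on the rest of $S$. The mappings
$$G^t=G_l^t\circ\cdots\circ G_1^t$$
are descending and jointly continuous in $(y,t)$, and $G^0$ is the identity.

Each factor moves points by at most $t_0$. Hence a point starting in $B(y_i,\rho_i/4)$ is still in $B(y_i,\rho_i/2)$ when the $i$th factor is applied. Therefore $\varphi(G^{t_0}(y))\le\varphi(y)-t_0$ on $C$. If $nt_0>\max_{S'}\varphi$, the $n$th iterate of $G^{t_0}$ sends $S'$ into $S'\setminus C$, where $e<\delta$. The $n$th iterates of $G^t$, $0\le t\le t_0$, form the second stage. ∎

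These deformations have no common modulus of continuity. The next proposition supplies the missing uniformity.

**PROPOSITION 3.** *For each $\eta\in(0,1)$ there is a Lipschitz mapping $T_\eta:V\to X$ such that*

$$g(T_\eta(w),p)\le\eta g(w),\qquad \|T_\eta(w)-x\|\le\varphi(w)+a\,d_S(x)+\eta g(w).\tag{2.6}$$

*Its Lipschitz constant is bounded in terms of $X,P,\Lambda,k,\eta$ alone.*

PROOF. Put $\delta=\eta/(3a+\Lambda+3)$.

*Step 1. A finite complex.* Define the distance between two pairs in $\mathcal M_\delta$ as the larger of the uniform distances between their components on $\{\|v\|\le b+1\}$. By the Arzelà–Ascoli theorem, $\mathcal M_\delta$ contains a finite $\delta$-net $(e_i,m_i)$, $i\in I$.

Let $\mathcal K$ be the simplicial complex whose simplices are the sets of at most $\nu$ indices whose pairs have mutual distances at most $4\delta$. We realize $\mathcal K$ in $\ell_1(I)$, with the basis vectors $[i]$ as vertices.

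We construct a continuous $H:\mathcal K\times[0,1]\to X$ with $H(\xi,0)=0$ such that

$$m_i(H(\xi,t))\le a_q(m_i(0)+\delta),\qquad e_i(H(\xi,1))\le a_q\delta,\qquad a_q=(50A)^{q+1},\tag{2.7}$$

whenever $\xi$ lies in a $q$-simplex having $i$ as a vertex. Since $q\le\nu-1$, we have $a_q\le a$. The first inequality and (i) then give $\|H\|\le b+1$, so different pairs can be compared at the values of $H$.

Suppose $H$ has been defined over the simplices of dimension less than $q$. Let $\Delta$ be a $q$-simplex, fix a vertex $i$ of $\Delta$, and write $a'=a_{q-1}$, with $a_{-1}=1$. The mapping $H$ is given on
$$Z=(\Delta\times\{0\})\cup(\partial\Delta\times[0,1]),$$
where $\partial\Delta$ is empty if $q=0$. Comparing $i$ with the vertices of the proper faces, we obtain
$$m_i(H)\le9a'(m_i(0)+\delta)\ \text{ on }Z,\qquad e_i(H)\le5a'\delta\ \text{ on }\partial\Delta\times\{1\}.$$

Compose $H$ with a retraction of $\Delta\times[0,1]$ onto $Z$, and call the result $H'$. Then $m_i(H')\le18a'\le b$. The closed set
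$$Z'=\{(\xi,1)\mid \xi\in\Delta,\ e_i(H'(\xi,1))\ge6a'\delta\}$$
does not meet $Z$. Choose a continuous $\tau:\Delta\times[0,1]\to[0,1]$ equal to $0$ on $Z$ and to $1$ on $Z'$. Extend $H$ by the formula $H=D_i(H',\tau)$, where $D_i$ is the deformation in (ii) for $(e_i,m_i)$. This gives
$$m_i(H)\le9Aa'(m_i(0)+\delta),\qquad e_i(H(\cdot,1))\le6Aa'\delta.$$
In particular $\|H\|\le b+1$. For any other vertex $i'$ of $\Delta$ we get
$$m_{i'}(H)\le9Aa'(m_{i'}(0)+5\delta)+4\delta,\qquad e_{i'}(H(\cdot,1))\le6Aa'\delta+4\delta.$$
These inequalities imply (2.7), and the induction is complete.

Approximate $H(\cdot,1)$ uniformly within $\delta$ by a Lipschitz mapping $\Phi:\mathcal K\to X$, for instance a polynomial one. The choice of $\mathcal K$ and $\Phi$ involves only $X,P,\Lambda,k,\eta$.

*Step 2. A mapping of $\Omega$ into the complex.* Let
$$\sigma=\frac{\delta}{16\Lambda(1+\Lambda(b+1))}.$$
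Take a maximal family of points $w_j=(x_j,p_j)\in\Omega$ for which the balls $B(w_j,\sigma s_j)$, $s_j=g(w_j)$, are disjoint. Put
$$\beta_j(w)=\max\{0,\ 4\sigma s_j-\|w-w_j\|\}.$$

Let $w\in\Omega$ and $s=g(w)$. If $\beta_j(w)>0$, then $|s-s_j|\le4\sigma\Lambda s_j\le s_j/2$, so $2s/3\le s_j\le2s$. The corresponding disjoint balls have radii at least $2\sigma s/3$ and lie in $B(w,10\sigma s)$. By comparison of volumes, there are at most $\nu$ such indices.

By maximality, $\|w-w_j\|<\sigma(s+s_j)$ for some $j$. Since $s\le s_j+\Lambda\|w-w_j\|$, this implies $\|w-w_j\|<3\sigma s_j$. Consequently $\sum_j\beta_j(w)\ge2\sigma s/3$.

Let $h$ be any of $\varphi,d_S,g$. Then $0\le h(x+sv,p)\le s(1+\Lambda\|v\|)$. If $\beta_j(w)>0$, it follows that
$$
\begin{aligned}
\left|\frac{h(x+sv,p)}s-\frac{h(x_j+s_jv,p_j)}{s_j}\right|
&\le(1+\Lambda\|v\|)\frac{|s-s_j|}{s_j}+\Lambda\frac{\|w-w_j\|+|s-s_j|\,\|v\|}{s_j}\\
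&\le8\sigma\Lambda(1+\Lambda\|v\|).
\end{aligned}
$$
So the pairs belonging to $w$ and $w_j$ are at distance at most $\delta$.

By Proposition 2 we can choose $i(j)\in I$ whose pair is within $\delta$ of the pair of $w_j$. The pairs indexed by those $i(j)$ with $\beta_j(w)>0$ are all within $2\delta$ of $(e_w,m_w)$. These indices therefore span a simplex, and
$$\xi(w)=\sum_j\beta_j(w)[i(j)]\Big/\sum_j\beta_j(w)$$
belongs to $\mathcal K$. Each $\beta_j$ is $1$-Lipschitz, and at most $2\nu$ of them are nonzero at $w$ or $w'$. Hence

$$\|\xi(w)-\xi(w')\|_1\le\frac{6\nu}{\sigma g(w)}\|w-w'\|,\qquad w,w'\in\Omega.\tag{2.8}$$

*Step 3. The mapping $T_\eta$.* Set $T_\eta(w)=x+g(w)\Phi(\xi(w))$ on $\Omega$, and $T_\eta(w)=x$ on $V\setminus\Omega$. By (2.8), it is Lipschitz with constant at most
$$1+\Lambda\max\|\Phi\|+6\nu\operatorname{Lip}(\Phi)/\sigma.$$

For $w\in\Omega$, apply (2.7) with an index $i(j)$ such that $\beta_j(w)>0$. At $v=H(\xi(w),1)$ this gives
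$$e_w(v)\le(a+2)\delta,\qquad m_w(v)\le a\,m_w(0)+(3a+2)\delta.$$
Replacing $v$ by $\Phi(\xi(w))$ adds at most $(\Lambda+1)\delta$ to each bound. At that point, therefore, $e_w\le\eta$ and $m_w\le a\,m_w(0)+\eta$. Together with (2.5), this is (2.6). On $V\setminus\Omega$, (2.6) is trivial. ∎

PROOF OF THEOREM 1. The mapping $J(w)=(T_{1/2}(w),p)$ has a Lipschitz constant $M_0\ge2$ depending only on $X,P,\Lambda,k$. By (2.6),
$$g(J(w))\le g(w)/2,\qquad \|J(w)-w\|\le(a+1)g(w).$$
Put $K_1=1+2(a+1)\Lambda$ and $V_1=B(w_0,\varepsilon/(K_0K_1))$. For $w\in V_1$, the total displacement under iteration is at most $2(a+1)g(w)\le(K_1-1)\|w-w_0\|$. So the iterates remain in $V$ and converge to a zero $(R_0(w),p)$ of $g$. Moreover,

$$\|J^l(w)-(R_0(w),p)\|\le2(a+1)2^{-l}g(w)\le2^{-l}\varepsilon,\qquad l\ge0.\tag{2.9}$$

Let $\alpha=\log2/\log(2M_0)$. For distinct $w,w'\in V_1$ we have $t=\|w-w'\|\le\varepsilon$. Take the largest integer $l\ge0$ with $(2M_0)^l\le\varepsilon/t$. Then
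$$\|R_0(w)-R_0(w')\|\le M_0^lt+2^{1-l}\varepsilon\le3\cdot2^{-l}\varepsilon\le6\varepsilon^{1-\alpha}t^\alpha.$$

To obtain the constant $1/c'$, we precede $R_0$ by one accurate step. Put $K=K_0K_1^2$, choose $\eta$ with $(2a+3)\eta=\min\{1,c''/c'-1\}$, and define
$$R(w)=R_0(T_\eta(w),p),\qquad w\in B(w_0,\varepsilon/K).$$
The argument of $R_0$ lies in $V_1$ by (2.6). Since $T_\eta$ is Lipschitz, (2.4) holds with the same $\alpha$. Finally, (2.6) and (2.9) with $l=0$ give
$$\|R(w)-x\|\le\varphi(w)+a\,d_S(x)+(2a+3)\eta g(w)\le|f(w)|/c'+(a+1)d_S(x).$$
As $K\ge a+1$, this proves (2.3). ∎

Taking $P=\{0\}$ and using Proposition 1, we obtain the announced strengthening of Ioffe's theorem.

**COROLLARY 1.1.** *Let $\dim X<\infty$, let $S$ be a $k$-retract near $z$, and let (1.1) hold at all $x\in S\setminus Q$ near $z$. Then every constant $\kappa>1/c$ is realized by an $\alpha$-Hölder mapping. The exponent depends only on $X,k,L/c$, and the neighbourhood does not depend on $\kappa$.*

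With parameters it is likewise enough to assume (1.1) for each $f(\cdot,p)$ separately. No continuity of the generalized gradients in $p$ is needed.

The choice $f=0$ is also of interest.

**COROLLARY 1.2.** *If $\dim X<\infty$ and $S$ is a $k$-retract near $z\in S$, then there is a Hölder retraction onto $S$ near $z$ with displacement at most $Kd_S$. Its exponent and $K$ depend only on $X$ and $k$.*

## 3. Sublevel sets. A converse to the main theorem

Azé and Corvellec [3] characterized distance estimates that hold at all levels by means of the strong slope. The next theorem characterizes their Hölder realizations. From now on $f$ has no parameter.

**THEOREM 2.** *Let $\dim X<\infty$, let $S$ be a $k$-retract near $z\in S$, let $f$ be Lipschitz with $f(z)=0$, and let $c>0$. The following are equivalent.*

(a) *$\operatorname{ws}_S|f|(x)\ge c$ for all $x\in S\setminus Q$ near $z$.*

(b) *There is $\rho>0$ such that, for every $c'\in(0,c)$, some continuous $R:(S\cap B(z,\rho))\times[0,\rho)\to S$ satisfies*
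$$|f(R(x,t))|\le t,\qquad c'\|R(x,t)-x\|\le\max\{0,|f(x)|-t\}.$$

(c) *Statement* (b) *holds with Hölder mappings $R$ whose exponent does not depend on $c'$.*

PROOF. Assume (a), and consider $F(x,p)=\max\{0,|f(x)|-|p|\}$ with $p\in\mathbb R$. Near a point where it is positive, $F(\cdot,p)$ differs from $|f|$ by a constant, so it has the same weak slope. Theorem 1 applied to $F$ gives (c), which implies (b).

Assume (b). Let $x_0\in S\cap B(z,\rho)$ with $0<|f(x_0)|<\rho$. The mapping
$$G(x,t)=R(x,|f(x)|-c't)$$
is defined and continuous for $x\in S$ near $x_0$ and small $t\ge0$. It satisfies (2.1) with $\varphi=|f|$ and $\gamma=c'$. Letting $c'\to c$ proves (a). ∎

## 4. Hilbert spaces. An explicit exponent

The exponent in Theorem 1 comes from compactness and is not explicit. In Hilbert space another argument is available if $c$ is close enough to $L$. It combines Asplund's convex function [2] with the sup-convolution of Lasry and Lions [18].

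**THEOREM 3.** *Let $X$ be a Hilbert space and $S=X$. Let $f$ be $L$-Lipschitz with $f(z)=0$, and let (1.1) hold at all $x\notin Q$ near $z$, with $L/\sqrt2<c\le L$. Put $\mu=2c^2/L^2-1$. Then, for every $\alpha\in(0,\mu^2)$, the constant*
$$\frac1c\left(\frac{1-\alpha}{\mu^2-\alpha}\right)^{1/2}$$
*is realized by an $\alpha$-Hölder mapping. If $f=d_Q$, the same holds for every $c\in(0,1]$, with $\mu=c$.*

PROOF. Write $d=d_Q$. We have $|f|\le Ld$ everywhere. By Ioffe's estimate quoted in §1, $|f|\ge cd$ near $z$.

Let $y\notin Q$ be near $z$, and put $s=d(y)$. We claim that $\sup_{\|u-y\|\le s}|f(u)|\ge|f(y)|+cs$. Otherwise the supremum is less than $|f(y)|+c_1s$ for some $c_1\in(0,c)$. Ekeland's principle [12] then gives an interior point $u$ of this ball, with $|f(u)|\ge|f(y)|$, which minimizes $-|f|+c_1\|\cdot-u\|$ over the ball. Thus $\partial|f|(u)$ has an element of norm at most $c_1$, contrary to (1.1). The claim yields

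$$\sup_{\|u-y\|\le s}d(u)\ge2cs/L.\tag{4.1}$$

The function
$$\Psi(y)=\tfrac12(\|y\|^2-d(y)^2)=\sup_{q\in Q}\left(\langle y,q\rangle-\tfrac12\|q\|^2\right)$$
is convex and continuous. For $\zeta\in y-\partial\Psi(y)$, the subgradient inequality reads
$$d(u)^2\le d(y)^2+2\langle\zeta,u-y\rangle+\|u-y\|^2.$$
Taking $u=y-\zeta$ shows that $\|\zeta\|\le d(y)$. Combining the inequality with (4.1) gives $4c^2s^2/L^2\le2s^2+2s\|\zeta\|$. Hence

$$\|\zeta\|\ge\mu\,d(y)\qquad\text{for }y\text{ near }z.\tag{4.2}$$

If $f=d$, then (4.2) holds directly with $\mu=c$, because $y-\partial\Psi(y)=d(y)\partial d(y)$.

Let $\lambda=\alpha/\mu^2<1$, and define
$$U(x)=\max_y\left\{\frac{d(y)^2}2-\frac{\|y-x\|^2}{2\lambda}\right\}.$$
Since $d$ is $1$-Lipschitz, $d^2\le2U\le d^2/(1-\lambda)$.

The function $U(x)+\|x\|^2/(2\lambda)$ is the value at $x/\lambda$ of the conjugate of the strongly convex function $\Psi+(1-\lambda)\|\cdot\|^2/(2\lambda)$. It is therefore convex with Lipschitz gradient. The maximizer $y=y(x)$ is unique, and
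$$\zeta:=\nabla U(x)=(y-x)/\lambda\in y-\partial\Psi(y).$$
From $\|y-x\|\le\lambda d(y)\le\lambda\|y-z\|$ we get $\|y-z\|\le\|x-z\|/(1-\lambda)$. So (4.2) applies for $x$ in some ball about $z$, and there

$$2U(x)=d(y)^2-\lambda\|\zeta\|^2\le\frac{\|\nabla U(x)\|^2}{\gamma},\qquad\gamma=\frac{\mu^2}{1-\alpha}.\tag{4.3}$$

Consider the flow $\dot x=-\nabla U(x)$. The points of $Q$ are equilibria. While any other trajectory stays in the ball, (4.3) gives
$$U(x(t))\le e^{-2\gamma t}U(x(0)),\qquad \|\dot x\|\le-\frac{d}{dt}\sqrt{2U(x(t))/\gamma}.$$
Its length is therefore at most
$$\sqrt{2U(x(0))/\gamma}\le\left(\frac{1-\alpha}{\mu^2-\alpha}\right)^{1/2}d(x(0)).$$
Thus a trajectory starting at a point $x$ close enough to $z$ never leaves the ball, and it converges to a point $R(x)\in Q$. The mapping $R$ realizes the stated constant. Also $\|x(t)-R(x)\|\le Ce^{-\gamma t}$, with $C$ independent of $x$.

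By convexity of $U+\|\cdot\|^2/(2\lambda)$, the distance between two trajectories grows at most by the factor $e^{t/\lambda}$. Hence
$$\|R(x)-R(x')\|\le e^{t/\lambda}\|x-x'\|+2Ce^{-\gamma t}.$$
For $0<\|x-x'\|\le1$, choose $t$ with $e^{-(\gamma+1/\lambda)t}=\|x-x'\|$. The resulting exponent is $\gamma/(\gamma+1/\lambda)=\alpha$. ∎

## 5. Examples. The limits of the theorems

In the first three examples $S=X$. We use the following observation twice. If a mapping sends a segment of length $\ell$ onto a set containing $n+1$ points at mutual distances at least $\rho$, then two points within $\ell/n$ of each other have images at least $\rho$ apart.

**EXAMPLE 1.** *For every $c\in[0.7,1)$ there is a $1$-Lipschitz function on the Euclidean plane, satisfying (1.1) off $Q$, such that every $\alpha$-Hölder local retraction onto $Q$ has $\alpha\le1-10^{-6}(1-c)$.*

We use a flat Koch curve. Nonrectifiable sets whose distance functions satisfy (1.1) were found earlier by Commaret, as reported in [5, §3]. What we need here is the bound on the exponent.

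Choose $\theta\in(0,1/400]$ with $c=1-(320\theta)^2/2$, and let $\rho=1/(2+2\cos\theta)$. Start with a unit segment $\Gamma_0$, parametrized by $[0,1]$. To obtain $\Gamma_{n+1}$, replace each edge of $\Gamma_n$ by four edges, $\rho$ times as long, at angles $0,\theta,-\theta,0$ to it. Parametrize at constant speed. The turning angles never exceed $2\theta$, and $\|\Gamma_{n+1}-\Gamma_n\|_\infty\le\theta\rho^n$. So the limit $\Gamma$ satisfies $\|\Gamma-\Gamma_n\|_\infty\le2\theta\rho^n$.

If $4^{-n-1}<t-s\le4^{-n}$, then $\Gamma_n|_{[s,t]}$ has at most one corner, and its length lies between $\rho^n/4$ and $\rho^n$. It follows that

$$\|\Gamma(t)-\Gamma(s)\|\ge\rho^n\left(\tfrac14\cos\theta-4\theta\right)\ge\rho^n/8,\tag{5.1}$$

$$\left\|\Gamma\left(\tfrac{s+t}2\right)-\tfrac12(\Gamma(s)+\Gamma(t))\right\|\le5\theta\rho^n\le40\theta\|\Gamma(t)-\Gamma(s)\|.$$

Let $Q=\Gamma([0,1])$, $f=d_Q$, and $z\in Q$. Suppose $x$ is at distance $d>0$ from $Q$ and has two nearest points at mutual distance $\ell$. Their midpoint is within $d-\ell^2/(8d)$ of $x$ and within $40\theta\ell$ of $Q$. Hence $\ell\le320\theta d$. The unit vectors from the nearest points towards $x$ thus have mutual inner products at least $c$. Their convex hull is $\partial d_Q(x)$, so (1.1) holds.

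By (5.1), $Q$ is an arc. A continuous local retraction sends the segment between two distinct points of $Q$ near $z$ onto a set containing the subarc between them. For large $n$, this subarc contains at least a fixed multiple of $4^n$ points at mutual distances at least $\rho^n/8$. An $\alpha$-Hölder retraction therefore forces $\rho^n=O(4^{-n\alpha})$, that is,
$$\alpha\le1+\log_2\cos(\theta/2)\le1-\theta^2/8\le1-10^{-6}(1-c).$$

Thus "Hölder" cannot be replaced by "Lipschitz". Since $(2c^2-1)^2\ge1-8(1-c)$, the best exponent in Theorem 3 differs from $1$ by a quantity of exact order $1-c/L$ as $c/L\to1$.

**EXAMPLE 2.** *On a separable Hilbert space there is a $3$-Lipschitz function, satisfying (1.1) off $Q$ with $c=1/400$, for which no local retraction onto $Q$ at $z=0$ is uniformly continuous.*

In $E=L^2(\mathbb R)$, let $\omega(t)$ be the normalized function $\exp(-(\cdot-t)^2)$. Then
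$$\langle\omega(s),\omega(t)\rangle=e^{-(s-t)^2/2},\quad \|\omega'\|=1,\quad \langle\omega,\omega''\rangle=-1,\quad\|\omega''\|=\sqrt3.$$

Let $u$ be a unit vector. If the maximum of $\langle u,\omega(t)\rangle$ over a compact interval is at least $0.99$, it is attained only once. Indeed, between two maximizers we would have $\|u-\omega(t)\|\le3\sqrt{0.02}<1/\sqrt3$. Then $\langle u,\omega''(t)\rangle<0$ there, which is impossible.

Fix an integer $n\ge1$. Since $\int_0^1dr/r=\infty$, there are nondecreasing $C^1$ functions $\beta$ and $\tau$ on $[0,\infty)$ such that:

- $\beta=-1$ near zero, and $\tau=0$ wherever $\beta<0.99$;
- $\beta=0.99$ and $\tau=n$ on $[1,\infty)$;
- $r\beta'(r)\le1/400$ and $r\tau'(r)\le1/400$.

With $r=\|y\|$, define
$$F_n(y)=0.995\,r-\max\Big\{\beta(r)r,\ \max_{0\le t\le\tau(r)}\langle y,\omega(t)\rangle\Big\}.$$

We check that all generalized gradients of $F_n$ have norms between $1/400$ and $3$. Near zero this is clear, since $F_n(y)=0.995\|y\|-\langle y,\omega(0)\rangle$ there. For $y\ne0$, put $u=y/r$, substitute $t=t'\tau(r)$ with $t'\in[0,1]$, and apply the rule for maxima [7, §2.8]. Every element of $\partial F_n(y)$ is within $1/400$ of the closed convex hull of the vectors
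$$(0.995-\beta(r))u,\qquad 0.995u-\omega(t)$$
that correspond to active terms. If the term $\beta(r)r$ is active, all these vectors have inner product $0.995-\beta(r)\ge0.005$ with $u$. If it is not, there is just one active $t$, either because $\tau(r)=0$ or by the uniqueness shown above. The corresponding vector has norm at least $0.005$. The bounds follow.

The set $Q_n=\{F_n\le-1\}$ contains $200\omega(0)$ and $200\omega(n)$. Each $y\in Q_n$ has $\|y\|\ge200$. It has a unique maximizer $t(y)\in[0,n]$, which depends continuously on $y$, and $\big\|y/\|y\|-\omega(t(y))\big\|\le0.1$. A path in $Q_n$ between the two named points contains points with $t(y)=0,1,\dots,n$. These have mutual distances at least $1$, since $\|\omega(i)-\omega(i')\|>0.8$ for distinct integers $i,i'$.

Let $X$ be the Hilbert sum of copies of $E$ indexed by pairs $(j,n)$ of positive integers. Put
$$f_{jn}(y)=j^{-1}\max\{0,\ 1+F_n(200\omega(0)+jy)\},\qquad f(x)=\Big(\sum f_{jn}(x_{jn})^2\Big)^{1/2}.$$
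Then $f(0)=0$ and $f$ is $3$-Lipschitz.

Suppose $f(x)>0$. Take finitely many indices with $f_{jn}(x_{jn})>0$, and unit vectors $h_{jn}$ with $f_{jn}^0(x_{jn},h_{jn})\le-1/400$. Let $h$ have the components $f_{jn}(x_{jn})h_{jn}/f(x)$ at these indices and zero elsewhere. Then $\|h\|\le1$ and
$$f^0(x,h)\le-\frac1{400}\sum\frac{f_{jn}(x_{jn})^2}{f(x)^2},$$
the sum being over the chosen indices. Enlarging the finite set proves (1.1).

Given a continuous local retraction, fix $j$ so large that the closed ball of radius $400/j$ lies in its domain. In the $(j,n)$th summand take the segment from $0$ to $200(\omega(n)-\omega(0))/j$. Its ends belong to $Q$. The $(j,n)$th component of its image is a path in $(Q_n-200\omega(0))/j$, so it contains $n+1$ points at mutual distances at least $1/j$. As $n$ is arbitrary, the retraction is not uniformly continuous.

So Corollary 1.1 needs finite dimension, and Theorem 3 needs some lower bound on $c/L$. We do not know where the threshold lies between $1/1200$ and $1/\sqrt2$.

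In general Banach spaces even $c=L$ is not enough. Kalton [15] constructed a space $Z$ with no uniformly continuous retraction of the unit ball of $Z^{**}$ onto that of $Z$, and one may take $f=d_Z$ on $Z^{**}$.

**EXAMPLE 3.** *In a three dimensional normed space, the constant $1/c$ itself need not be realized by a continuous mapping.*

This is the known failure of continuous selections for metric projections (cf. [6]). Take as unit ball the convex hull of the half-circle $\{(\cos\theta,\sin\theta,1)\mid0\le\theta\le\pi\}$ and its negative. Let $Q$ be the third coordinate axis, $f=d_Q$ and $z=0$. Then (1.1) holds with $c=1$.

A mapping that realizes the constant $1$ selects nearest points. The only nearest point to $r(\cos\theta,\sin\theta,0)$, $r>0$, is $(0,0,-r)$ for $0<\theta<\pi$, and it is $(0,0,r)$ for $-\pi<\theta<0$. Such a mapping is discontinuous in every neighbourhood of zero.

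**EXAMPLE 4.** *For an arbitrary closed set $S$ in the plane, (1.1) does not give even a continuous local retraction.*

Let $\beta(s)=\cos^2(\pi s/4)$ for $|s|\le2$ and $\beta(s)=0$ otherwise. Put $a_j=4^{-j}$. Let $S$ be the complement of the union of the open sets
$$H_j=\{(s,t)\mid a_j<t<a_j(1+\beta(s/a_j))\},$$
and take $f(s,t)=s$ and $z=0$.

Each $H_j$ lies between two $C^1$ graphs with slopes at most $1$ in absolute value, and these graphs are tangent where they meet. So at every point of $S$ with $s\ne0$, the Clarke tangent cone contains a line with such a slope. This gives (1.1) with $c=1/\sqrt2$.

The boundary of $H_j$ is a connected subset of $S$, and it tends to $z$ as $j\to\infty$. It contains $(0,a_j)$ and $(0,2a_j)$, which lie in different components of $Q$. Hence no continuous local retraction exists, and the assumption on $S$ in Corollary 1.1 cannot be omitted.
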